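\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{definition}
\newtheorem{myrem}{Remark}[section]
\newtheorem{myexa}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
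\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}

\title{\bf An Exact Criterion for Horizon-Uniform Well-Posedness of Linear-Quadratic Stackelberg Mean Field Games of Backward-Forward Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study a linear-quadratic Stackelberg mean field game with a backward leader and $N$ forward followers. The coefficients are constant and the weights satisfy the usual sign conditions, while the dimensions and the strength of the coupling are arbitrary. We give finite-dimensional necessary and sufficient conditions for the leader's limiting problem to be uniquely solvable for all square-integrable data on a given horizon $T$, and for its solution operator to be bounded uniformly in $T$. The conditions hold for almost every choice of the coefficients, and they allow the followers' mean field Riccati equation to blow up. In that case the leader optimizes over the controls to which the followers have a response. Under the uniform criterion, with stabilizable and detectable followers and bounded data, the mean field strategies form an $(\epsilon_1,0)$-Stackelberg equilibrium against decentralized deviations, with $\epsilon_1\le C(1+T)/N^2$ for $N\ge N_0$. Here $C$ and $N_0$ do not depend on $T$. This order is in general optimal for strategies that do not depend on $N$.

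\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg mean field game, forward-backward stochastic differential equation, long horizon, conjugate point, linear matrix inequality

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N10, 49N80, 91A65

\section{Introduction}

{\it Mean field games} (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang et al. \cite{HMC}, replace a game of many weakly coupled agents by a limiting problem, whose solution gives an approximate equilibrium. In the {\it linear-quadratic} (LQ) case this problem is usually solved through Riccati equations. Huang and Zhou \cite{HZ} characterized asymptotic solvability by a nonsymmetric Riccati equation, which may blow up in finite time.

In a Stackelberg game a leader commits to a control and the followers react. The leader then has to control a {\it forward-backward stochastic differential equation} (FBSDE); see Yong \cite{Y02}. LQ Stackelberg MFGs were studied by Moon and Ba\c{s}ar \cite{MB} and, with a leader governed by a {\it backward stochastic differential equation} (BSDE), by Si and Wu \cite{SW}. Our starting point is Cong and Shi \cite{CS}. For a scalar model with a backward leader, their Theorem 4.1 gives an $(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium with $\epsilon_1=\epsilon_2=O(N^{-1/2})$ on a fixed horizon. Their construction needs a solution of the followers' mean field Riccati equation, and solves the leader's FBSDE through a second, nonsymmetric Riccati equation.

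Later work has treated other models. Cong et al. \cite{CSW} obtained exact decentralized equilibria for a forward leader and any $N$, in terms of Riccati equations. Si and Shi \cite{SS} considered partial information and common noise, and Wang et al. \cite{WZZ} multiplicative noise. Chen and Shi \cite{ChS} studied graphon interactions under Riccati solvability and convexity conditions.

Long horizons have been studied through turnpike estimates: by Sun et al. \cite{SWY} for stochastic LQ control, by Chen and Luo \cite{CL} for backward LQ control, and by Cohen and Jian \cite{CJ} for LQ Nash games. Bayraktar and Jian \cite{BJ} proved uniform-in-time convergence in LQ mean field control. Redaelli \cite{Re} and Cohen and Zitridis \cite{CZ} treated displacement monotone Nash games. These problems have no leader.

In this paper we determine when the limiting problem of \cite{CS} is well posed, and when it is so uniformly in the horizon. We work in any dimension, with constant coefficients and the sign conditions of \cite{CS}. The contributions are the following.

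$\bullet$ The leader's limiting problem is uniquely solvable on $[0,T]$ for all square-integrable data if and only if a condition (C$_T$) on two matrix exponentials holds (Theorem \ref{thm:fixed}). It holds whenever the followers' Riccati equation is solvable, so the second Riccati equation is not needed.

$\bullet$ The solution operator is bounded uniformly in $T$ if and only if the conditions (U1)--(U3) hold (Theorem \ref{thm:unif}). The first extends (C$_T$) to $T=\infty$, and the other two are linear matrix inequalities. They hold for almost all coefficients, without monotonicity or weak coupling (Corollary \ref{cor}).

$\bullet$ Under (C$_T$) and for large $N$, the mean field strategies give $\epsilon_1=O(N^{-2})$ and $\epsilon_2=0$, and lie within $O(1/N)$ of an exact equilibrium. Under (U1)--(U3), with stabilizable and detectable followers and bounded data, $\epsilon_1\le C(1+T)/N^2$ for all $T$ (Theorem \ref{thm:main}). This order cannot in general be improved by strategies independent of $N$ (Proposition \ref{pro:lower}). Without the criterion the error can be of order at least $T^3/N^2$ (Example \ref{ex2}).

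As in \cite{CS}, deviations are decentralized. When the followers' Riccati equation blows up, a control of the leader may have no response or several. The leader then minimizes over all pairs of a control and a response.

Several of our tools are borrowed. The reduction of the followers' game adapts the de-aggregation method of \cite{CSW}. Bounding the inverse of an optimality system independently of the horizon is the method of \cite{BP,GSS} in deterministic control, and our saddle point argument is that of Brezzi \cite{Br}. Condition (U2) is a dissipation inequality with indefinite storage, in the spirit of \cite{Wi,GG}. For the duality between such inequalities and covariance matrices, see \cite{Ba}. The subspace $\mathcal R$ in Section 4 comes from Peng's controllability criterion \cite{Pe}.

Section 2 states the problem. Section 3 reduces the finite game to a control problem for the leader, and Section 4 proves the two criteria. Section 5 contains the equilibrium theorem. Section 6 gives examples and Section 7 concludes.

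We write $|\cdot|$ for the Euclidean norm and $|z|_Q^2=z^\top Qz$. The orthogonal projection onto a subspace $V$ is $\pi_V$. For a filtration $\mathcal H$, $L^2_{\mathcal H}(V)$ is the space of $V$-valued progressively measurable processes with $\|\varphi\|^2:=\E\int|\varphi|^2dt<\infty$, on the time interval in use. We define $\|\varphi\|_Q$ likewise, and $\la\cdot,\cdot\ra$ denotes the inner product of the space at hand. Constants $C$ may change from line to line.

\section{Problem formulation}

The states $x_0\in\R^{n_0}$ of the leader and $x_i\in\R^n$ of the followers, $1\le i\le N$, satisfy
\begin{equation}\label{state}
\left\{\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+C_0z_0+f_0]dt+z_0dW_0,&x_0(T)&=\xi_0,\\
dx_i&=[Ax_i+Bu_i+Fx_0+Gu_0+f]dt+DdW_i,&x_i(0)&=\xi_i.
\end{aligned}\right.
\end{equation}
Here the $W_i$ are scalar Brownian motions. Let $\mathcal F^0$ and $\mathcal F^i$ be the augmented filtrations generated by $W_0$ and by $(\xi_i,W_0,W_i)$. The control sets are $\mathscr U_0=L^2_{\mathcal F^0}(\R^{m_0})$ and $\mathscr U_i=L^2_{\mathcal F^i}(\R^m)$. With $u^N=(u_1,\dots,u_N)$ and $x^{(N)}=\frac1N\sum_{i=1}^Nx_i$, the costs are
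\begin{align}
J_0^N&=\frac12\Big\{\|x_0-\Gamma_0x^{(N)}-\eta_0\|_{Q_0}^2+\|u_0\|_{R_0}^2+|x_0(0)-\eta_{00}|_{H_0}^2\Big\},\label{cost0}\\
J_i^N&=\frac12\Big\{\|x_i-\Gamma x^{(N)}-\Gamma_1x_0-\eta\|_Q^2+\|u_i\|_R^2+\E|x_i(T)|_H^2\Big\}\notag\\
&\qquad+\la u_i,Lu_0\ra+\la g,x_i\ra+\E\la g_T,x_i(T)\ra.\label{costi}
\end{align}
All matrices are constant, and we call them the {\it coefficients}. The {\it data} are
$$d=(f_0,f,\eta_0,\eta,g;\ \xi_0,g_T;\ \bar\xi,\eta_{00}).$$
They consist of five processes in $L^2_{\mathcal F^0}$, two square-integrable $\mathcal F^0_T$-measurable variables and two vectors. We let $|d|^2$ be the sum of their squared $L^2$ norms. The model of \cite{CS} is the scalar case with constant $f_0,f,\eta_0,\eta$ and with $g=g_T=\eta_{00}=0$. There $|d|^2\le C(1+T+\E|\xi_0|^2)$.

The following assumptions hold throughout.

\noindent{\bf (A1)} The $\xi_i$, $i\ge1$, are i.i.d. and square integrable, with mean $\bar\xi$. The law of $\xi_i-\bar\xi$ is fixed.

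\noindent{\bf (A2)} $W_0,W_1,\dots,\xi_1,\xi_2,\dots$ are independent.

\noindent{\bf (A3)} The weights are symmetric, $Q_0,H_0,Q,H\ge0$ and $R_0,R>0$.

\begin{mydef}\label{def}
(i) A profile $u^N$ is an $\epsilon$-Nash response to $u_0\in\mathscr U_0$ if, for every $i$,
$$J_i^N(u_i,u_{-i},u_0)\le\inf_{u_i'\in\mathscr U_i}J_i^N(u_i',u_{-i},u_0)+\epsilon.$$

(ii) A response rule is a set $\mathscr R$ of pairs $(u_0,u^N)$. A pair in $\mathscr R$ is an $(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium for $\mathscr R$ if $u^N$ is an $\epsilon_1$-Nash response to $u_0$ and $J_0^N(u_0,u^N)\le\inf_{\mathscr R}J_0^N+\epsilon_2$.

(iii) An exact equilibrium is a $(0,0)$-Stackelberg equilibrium for the rule that consists of all $0$-Nash responses.
\end{mydef}

In \cite{CS} the rule is the graph of a map on $\mathscr U_0$ whose values are approximate Nash responses. Remark \ref{rem} shows that our rule is the same map whenever the latter is defined.

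\noindent{\bf (P0)}: Find $(\epsilon_1,\epsilon_2)$-Stackelberg equilibria of \eqref{state}--\eqref{costi}, with errors controlled in both $N$ and $T$.

\section{Strategies for a finite population}

\subsection{Nash game of the $N$ followers}

Fix $u_0\in\mathscr U_0$, and hence $x_0$.

\noindent{\bf (P1)}: Find the $0$-Nash responses to $u_0$.

Put $\theta=1/N$ and
$$S=BR^{-1}B^\top,\qquad\tilde G=G-BR^{-1}L,\qquad Q_\theta=(I-\theta\Gamma)^\top Q.$$
Write $u_i=\bar u_i+\tilde u_i$ and $x_i=\bar x_i+\tilde x_i$, where the bar is conditional expectation given $\mathcal F^0_T$. By (A2), the barred processes are $\mathcal F^0$-adapted, and
\begin{equation}\label{split}
\begin{aligned}
d\bar x_i&=[A\bar x_i+B\bar u_i+Fx_0+Gu_0+f]dt,&\bar x_i(0)&=\bar\xi,\\
d\tilde x_i&=[A\tilde x_i+B\tilde u_i]dt+DdW_i,&\tilde x_i(0)&=\xi_i-\bar\xi.
\end{aligned}
\end{equation}
Given $\mathcal F_T^0$, the pairs $(\tilde x_i,\tilde u_i)$ are centered and independent. Therefore
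\begin{equation}\label{costsplit}
J_i^N=\bar J_i+I_\theta(\tilde u_i)+\frac{\theta^2}2\sum_{j\ne i}\|\Gamma\tilde x_j\|_Q^2,\qquad
J_0^N=\bar J_0+\frac{\theta^2}2\sum_{j=1}^N\|\Gamma_0\tilde x_j\|_{Q_0}^2,
\end{equation}
where $\bar J_0,\bar J_i$ are \eqref{cost0}, \eqref{costi} evaluated at the barred processes, and
$$I_\theta(\tilde u_i)=\frac12\Big\{\|(I-\theta\Gamma)\tilde x_i\|_Q^2+\|\tilde u_i\|_R^2+\E|\tilde x_i(T)|_H^2\Big\}.$$
By standard LQ theory \cite[Chapter 6]{YZ}, for any $\theta\in[0,1]$ the unique minimizer of $I_\theta$ is $\tilde u_i^\theta=-R^{-1}B^\top P_\theta\tilde x_i^\theta$, where $\tilde x_i^\theta$ is the closed-loop state and
\begin{equation}\label{P}
\dot P_\theta+P_\theta A+A^\top P_\theta-P_\theta SP_\theta+Q_\theta(I-\theta\Gamma)=0,\qquad P_\theta(T)=H.
\end{equation}
This equation is always solvable, because $Q_\theta(I-\theta\Gamma)\ge0$. The minimizer is centered and independent of $W_0$.

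The barred processes lead to an FBSDE for $w=(x_0,x,p)\in\R^\nu$, $\nu=n_0+2n$:
\begin{equation}\label{mean}
\left\{\begin{aligned}
dx_0&=[A_0x_0+B_0u_0+C_0z_0+f_0]dt+z_0dW_0,\\
dx&=[Ax-Sp+Fx_0+\tilde Gu_0+f]dt,\\
dp&=-\big[A^\top p+Q_\theta\big((I-\Gamma)x-\Gamma_1x_0-\eta\big)+g\big]dt+qdW_0,\\
x_0(T)&=\xi_0,\qquad x(0)=\bar\xi,\qquad p(T)=Hx(T)+g_T.
\end{aligned}\right.
\end{equation}
Solutions are $\mathcal F^0$-adapted and square integrable. We call a profile {\it symmetric} if $\bar u_1=\dots=\bar u_N$.

\begin{mypro}\label{pro:fol}
Let $\theta=1/N$. The symmetric solutions of {\bf (P1)} are exactly the profiles
\begin{equation}\label{resp}
u_i=-R^{-1}(B^\top p+Lu_0)+\tilde u_i^\theta,\qquad 1\le i\le N,
\end{equation}
where $w$ solves \eqref{mean}. For any solution of {\bf (P1)}, we have $\tilde u_i=\tilde u_i^\theta$, and \eqref{mean} has a solution with $x=\bar x^{(N)}$.
\end{mypro}

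\begin{proof}
By \eqref{costsplit}, follower $i$ optimizes $\bar u_i$ and $\tilde u_i$ separately, and the second problem gives $\tilde u_i^\theta$. The functional $\bar J_i$ is strictly convex in $\bar u_i$. By It\^o's formula its gradient is $R\bar u_i+Lu_0+B^\top p_i$, where
$$dp_i=-\big[A^\top p_i+Q_\theta(\bar x_i-\Gamma\bar x^{(N)}-\Gamma_1x_0-\eta)+g\big]dt+q_idW_0,\qquad p_i(T)=H\bar x_i(T)+g_T.$$
If all these gradients vanish, averaging over $i$ gives \eqref{mean}, and in the symmetric case also \eqref{resp}. Conversely, \eqref{resp} gives $(\bar x_i,p_i)=(x,p)$, so the gradients vanish.
\end{proof}

\subsection{Optimal control problem of the leader}

By Proposition \ref{pro:fol}, $J_0^N-\bar J_0$ has the same value at all $0$-Nash responses, whatever $u_0$ is. So the leader solves the following problem with $\theta=1/N$. The {\it limiting problem} is the case $\theta=0$.

\noindent{\bf (P2)$_\theta$}: Over all pairs $X=(w,u_0)$ that satisfy \eqref{mean}, minimize
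$$\bar J_0=\frac12\Big\{\|x_0-\Gamma_0x-\eta_0\|_{Q_0}^2+\|u_0\|_{R_0}^2+|x_0(0)-\eta_{00}|_{H_0}^2\Big\}.$$

We put this problem in operator form. Let
$$\bA_\theta=\begin{bmatrix}A_0&0&0\\F&A&-S\\Q_\theta\Gamma_1&-Q_\theta(I-\Gamma)&-A^\top\end{bmatrix},\quad
\bB=\begin{bmatrix}B_0\\\tilde G\\0\end{bmatrix},\quad
\bC=\begin{bmatrix}C_0&0&0\\0&0&0\\0&0&0\end{bmatrix},$$
and $\bO w=Q_0^{1/2}(x_0-\Gamma_0x)$. We write $\bA$ for $\bA_\theta$ at $\theta=0$. The subspaces
$$\cE=\{(x_0,0,p)\},\qquad\cT=\{(0,x,Hx)\}$$
are complementary in $\R^\nu$. Let $\mathbb X$ be the Hilbert space of pairs $X=(w,u_0)$ with $u_0\in\mathscr U_0$ and $dw=b\,dt+\zeta dW_0$, where $w(0)\in\R^\nu$, $b\in L^2_{\mathcal F^0}(\R^\nu)$ and $\zeta\in L^2_{\mathcal F^0}(\cE)$. Its norm is given by
$$\|X\|^2=|w(0)|^2+\|w\|^2+\|b\|^2+\|\zeta\|^2+\|u_0\|^2.$$
Let $\mathbb Y=L^2_{\mathcal F^0}(\R^\nu)\times\cE^\perp\times L^2(\mathcal F_T^0;\cT^\perp)$ and
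\begin{align*}
\cL_\theta X&=\big(b-\bA_\theta w-\bB u_0-\bC\zeta,\ \pi_{\cE^\perp}w(0),\ \pi_{\cT^\perp}w(T)\big)\in\mathbb Y,\\
c_\theta&=\big((f_0,f,Q_\theta\eta-g),\ (0,\bar\xi,0),\ \pi_{\cT^\perp}(\xi_0,0,g_T)\big)\in\mathbb Y,\\
\cM X&=\big(\bO w,\ R_0^{1/2}u_0,\ H_0^{1/2}x_0(0)\big),\qquad\mathbf e=\big(Q_0^{1/2}\eta_0,\ 0,\ H_0^{1/2}\eta_{00}\big).
\end{align*}
Then {\bf (P2)$_\theta$} is to minimize $\frac12\|\cM X-\mathbf e\|^2$ subject to $\cL_\theta X=c_\theta$. It\^o's formula gives $\sup_t\E|w(t)|^2\le\|X\|^2$, so $\cL_\theta$ and $\cM$ are bounded independently of $T$.

\begin{mydef}
The limiting problem is well posed on $[0,T]$ if it has a unique solution $X_0$ for every $d$. In this case put $K_T=\sup_{|d|\le1}\|X_0\|$. It is uniformly well posed if it is well posed for every $T$ and $\sup_{T>0}K_T<\infty$.
\end{mydef}

Solutions are characterized by $\cL_0X=c_0$ and $\cM X-\mathbf e\perp\cM(\ker\cL_0)$. These conditions are linear and closed, so $K_T$ is finite by the closed graph theorem.

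Well-posedness depends on two systems of the form
\begin{equation}\label{sys}
dv=[\sA v+\sC\zeta+h]dt+[\sD v+\zeta+k]dW_0,\qquad\zeta\in L^2_{\mathcal F^0}(\sE),\quad h,k\in L^2_{\mathcal F^0}(\R^\nu),
\end{equation}
each with an output matrix $\sO$ and a terminal subspace $\sT$:
$$\begin{array}{l|c|cccccc}
&v&\sA&\sC&\sD&\sO&\sE&\sT\\\hline
\text{state system}&(x_0,x,p)&\bA&\bC&0&\bO&\cE&\cT\\
\text{adjoint system}&(y_0,y,\psi)&-\bA^\top&0&-\bC^\top&\bB^\top&\cE^\perp&\cT^\perp
\end{array}$$
A {\it trajectory} on $[\tau,T]$ is a square-integrable $\mathcal F^0$-adapted process $v$ together with $\zeta,h,k$ satisfying \eqref{sys}. It is {\it unforced} if $h=k=0$. Its size and its defect are defined by
$$[v]^2=\sup_t\E|v(t)|^2+\|v\|^2+\|\zeta\|^2,\qquad
\delta(v)^2=\|h\|^2+\|k\|^2+\|\sO v\|^2+\E\dist(v(T),\sT)^2.$$
The estimate we need is
\begin{equation}\label{est}
[v]^2\le\kappa\big\{\delta(v)^2+\E\dist(v(\tau),\sE)^2\big\}.
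\end{equation}

\begin{mypro}\label{pro:dual}
(i) Suppose that \eqref{est} holds for all trajectories of both systems on $[0,T]$. Then there are $\theta_0,C>0$, depending only on $\kappa$ and the coefficients, such that for $0\le\theta\le\theta_0$ Problem {\bf (P2)$_\theta$} has a unique solution $X_\theta$, and
\begin{equation}\label{pert}
\|X_\theta\|\le C|d|,\qquad\|X_\theta-X_0\|\le C\theta|d|.
\end{equation}
It is given by the unique solution of \eqref{mean} coupled with
\begin{equation}\label{ham}
\left\{\begin{aligned}
u_0&=-R_0^{-1}\bB^\top\lambda,\qquad\lambda=(y_0,y,\psi),\qquad\beta\in L^2_{\mathcal F^0}(\cE^\perp),\\
d\lambda&=-\big[\bA_\theta^\top\lambda+\bO^\top(\bO w-Q_0^{1/2}\eta_0)\big]dt+[\beta-\bC^\top\lambda]dW_0,\\
y_0(0)&=-H_0(x_0(0)-\eta_{00}),\qquad\psi(0)=0,\qquad y(T)=-H\psi(T).
\end{aligned}\right.
\end{equation}

(ii) If the limiting problem is well posed on $[0,T]$, then the unforced trajectories of both systems on $[0,T]$ satisfy, with $C$ independent of $T$,
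\begin{equation}\label{weak}
\|v\|^2\le CK_T^2\big\{\delta(v)^2+|v(0)|^2\big\}.
\end{equation}
\end{mypro}

\begin{proof}
(i) We first compute $\cL_\theta^*$. Let $Y=(\lambda,a_0,a_T)\in\mathbb Y$, and suppose that for some square-integrable $a',w',b',\zeta',u'$ and all $X\in\mathbb X$,
\begin{equation}\label{pair}
\la Y,\cL_\theta X\ra=\la a',w(0)\ra+\la w',w\ra+\la b',b\ra+\la\zeta',\zeta\ra+\la u',u_0\ra.
\end{equation}
Let $(v,\sigma)$ solve the BSDE $dv=-(\bA_\theta^\top\lambda+w')dt+\sigma dW_0$, $v(T)=-a_T$. It\^o's formula for $\la v,w\ra$ turns \eqref{pair} into
$$\la\lambda-v-b',b\ra-\la\sigma+\bC^\top\lambda+\zeta',\zeta\ra-\la\bB^\top\lambda+u',u_0\ra+\la a_0-a'-v(0),w(0)\ra=0.$$
Since $b,\zeta,u_0,w(0)$ are arbitrary, \eqref{pair} is equivalent to
\begin{equation}\label{adj}
\lambda=v+b',\qquad\sigma+\bC^\top\lambda+\zeta'\in\cE^\perp,\qquad\bB^\top\lambda=-u',\qquad v(0)=a_0-a'.
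\end{equation}

Take $\theta=0$, and let the primed quantities be the components of $\cL_0^*Y\in\mathbb X$. By \eqref{adj}, $v$ is a trajectory of the adjoint system with
$$h=-\bA^\top b'-w',\qquad k=-\bC^\top b'-\zeta',\qquad\sO v=-u'-\bB^\top b'.$$
Moreover $v(T)\in\sT$ and $\dist(v(0),\sE)\le|a'|$. So \eqref{est} and \eqref{adj} give the first of the inequalities
\begin{equation}\label{infsup}
\|Y\|\le C\|\cL_0^*Y\|,\qquad\|X\|\le C(\|\cL_0X\|+\|\cM X\|).
\end{equation}
The second is \eqref{est} for the state system with $h=b-\bA w-\bC\zeta$, combined with $R_0>0$.

Consider the self-adjoint operator $\mathcal K_\theta(X,Y)=(\cM^*\cM X-\cL_\theta^*Y,-\cL_\theta X)$ on $\mathbb X\times\mathbb Y$. Let $\mathcal K_0(X,Y)=(r_1,r_2)$ have norm $r$. By \eqref{infsup},
$$\|X\|+\|Y\|\le C(r+\|\cM X\|),\qquad\|\cM X\|^2=\la r_1,X\ra-\la r_2,Y\ra\le r(\|X\|+\|Y\|).$$
Hence $\|X\|+\|Y\|\le Cr$. Being self-adjoint, $\mathcal K_0$ is therefore invertible, with $\|\mathcal K_0^{-1}\|\le C$. We also have $\|\mathcal K_\theta-\mathcal K_0\|\le C\theta$ and $\|c_\theta-c_0\|\le C\theta|d|$. For small $\theta$, a Neumann series shows that
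\begin{equation}\label{kkt}
\mathcal K_\theta(X_\theta,Y_\theta)=(\cM^*\mathbf e,-c_\theta)
\end{equation}
has a unique solution, and that \eqref{pert} holds.

For $X'\in\ker\cL_\theta$, \eqref{kkt} gives $\bar J_0(X_\theta+X')=\bar J_0(X_\theta)+\frac12\|\cM X'\|^2$. If $\cM X'=0$, then $\mathcal K_\theta(X',0)=0$ and so $X'=0$. Thus $X_\theta$ is the unique minimizer. Finally, the first equation of \eqref{kkt} is \eqref{pair} with
$$a'=(H_0(x_0(0)-\eta_{00}),0,0),\quad w'=\bO^\top(\bO w-Q_0^{1/2}\eta_0),\quad u'=R_0u_0,\quad b'=\zeta'=0,$$
evaluated at $X_\theta$. For these values \eqref{adj} is \eqref{ham}.

(ii) Let $w$ be an unforced trajectory of the state system. Choose
$$\bar\xi=x(0),\quad\eta_{00}=x_0(0),\quad\xi_0=x_0(T),\quad g_T=p(T)-Hx(T),\quad\eta_0=\pi_{\Ran Q_0}(x_0-\Gamma_0x),$$
and let the other data vanish. Then $(w,0)$ is admissible and has zero cost, so it equals $X_0$. Since $|d|\le C(\delta(w)+|w(0)|)$, \eqref{weak} follows.

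Let $v=(y_0,y,\psi)$ be an unforced trajectory of the adjoint system. Let $(w,u_0)$ solve the limiting problem with $(f_0,f,g)=(y_0,y,-\psi)$ and the other data zero. Then $w(T)\in\cT$, and It\^o's formula gives
$$\|v\|^2=\E\la v(T),w(T)\ra-\la v(0),w(0)\ra-\la\bB^\top v,u_0\ra\le C(\delta(v)+|v(0)|)K_T\|v\|.\qedhere$$
\end{proof}

System \eqref{ham} differs from \cite[(4.4)]{CS} in its variables, in the martingale term $\beta$ and in the sign of $y_0(0)$. We use \eqref{ham} throughout.

\section{Solvability of the leader's limiting problem}

\subsection{A fixed horizon}

Let $\mathcal R$ be the smallest subspace of $\R^{n_0}$ that contains $\Ran B_0$ and is invariant under $A_0$ and $C_0$. Put $\sN=\{0\}$ for the state system and $\sN=\mathcal R^\perp\times\{0\}\times\{0\}$ for the adjoint system. In both cases
\begin{equation}\label{N}
\sA\sN\subset\sN,\qquad\sD\sN\subset\sN,\qquad\sN\subset\sT\cap\ker\sO.
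\end{equation}
Define the {\it extended output} and the {\it hidden subspace} by
$$\hat\sO v=(\sO v,\pi_{\sN^\perp}\sD v),\qquad\sH=\sT\cap\bigcap_{j=0}^{\nu-1}\ker(\hat\sO\sA^j).$$
The added output is zero for the state system, and amounts to $\pi_{\mathcal R}C_0^\top y_0$ for the adjoint system. Our first condition is the following.

\vspace{1mm}
\noindent{\bf (C$_T$)} For both systems, $e^{-r\sA}\sH\cap\sE=\{0\}$ for all $r\in[0,T]$.
\vspace{1mm}

Call $r\ge0$ a {\it conjugate length} if $e^{-r\sA}\sT\cap\sE\ne\{0\}$. Taking orthogonal complements shows that the two systems have the same conjugate lengths. These are the zeros of an analytic determinant which does not vanish at $r=0$, so a bounded interval contains finitely many. By Radon's lemma \cite[Chapter 3]{AFIJ}, $[0,T]$ contains none if and only if the followers' mean field Riccati equation
\begin{equation}\label{Pi}
\dot\Pi+\Pi A+A^\top\Pi-\Pi S\Pi+Q(I-\Gamma)=0,\qquad\Pi(T)=H,
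\end{equation}
is solvable on $[0,T]$. Since $\sH\subset\sT$, solvability of \eqref{Pi} implies (C$_T$).

We reduce \eqref{sys} to ordinary differential equations. By martingale representation, each $\varphi\in L^2_{\mathcal F^0}$ on $[\tau,T]$ can be written, with a jointly measurable kernel as in \cite{Y08}, as
$$\varphi(t)=\varphi^\circ(t)+\int_\tau^t\varphi^s(t)dW_0(s),\qquad\varphi^\circ(t)=\E[\varphi(t)|\mathcal F_\tau^0].$$
Then
\begin{equation}\label{iso}
\E|\varphi(t)|^2=\E|\varphi^\circ(t)|^2+\int_\tau^t\E|\varphi^s(t)|^2ds.
\end{equation}
For a trajectory $v$, variation of constants and the stochastic Fubini theorem show that we may take $v^\circ$ and $v^s$ to be the solutions of
\begin{equation}\label{slice}
\begin{aligned}
\dot v^\circ&=\sA v^\circ+(h+\sC\zeta)^\circ\ \text{ on }[\tau,T],&v^\circ(\tau)&=v(\tau),\\
\dot v^s&=\sA v^s+(h+\sC\zeta)^s\ \text{ on }[s,T],&v^s(s)&=\sD v(s)+\zeta(s)+k(s).
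\end{aligned}
\end{equation}

\begin{mylem}\label{lem:ode}
Let $J\subset[0,\infty)$ be compact and let $\sO'$ be a matrix. Suppose that for each $r\in J$ the form
$$c\mapsto\int_0^r|\sO'e^{-t\sA}c|^2dt+\dist(e^{-r\sA}c,\sE)^2$$
is positive definite on $\sT$. Then there is $C$ such that, whenever $T-s\in J$ and $a\in H^1(s,T;\R^\nu)$,
$$\sup_{[s,T]}|a|^2\le C\Big\{\int_s^T\big(|\dot a-\sA a|^2+|\sO'a|^2\big)dt+\dist(a(s),\sE)^2+\dist(a(T),\sT)^2\Big\}.$$
\end{mylem}

\begin{proof}
Let $c=\pi_\sT a(T)$. Variation of constants gives
\begin{equation}\label{voc}
\sup_{t\in[s,T]}|a(t)-e^{(t-T)\sA}c|^2\le C\Big\{\int_s^T|\dot a-\sA a|^2dt+\dist(a(T),\sT)^2\Big\}.
\end{equation}
The forms depend continuously on $r$, so they are uniformly positive on $J$. With \eqref{voc}, this bounds $|c|^2$, and hence $\sup|a|^2$, by the stated right side.
\end{proof}

The next lemma shows that the defect controls the added output up to an arbitrarily small error. Put $\hat\delta(v)^2=\delta(v)^2+\|\sC\zeta\|^2+\|\hat\sO v\|^2$.

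\begin{mylem}\label{lem:ext}
For all $\ell,\varepsilon>0$ there is $C$ such that every trajectory of either system, on an interval of length at most $\ell$, satisfies
$$\hat\delta(v)^2\le\varepsilon\sup_t\E|v(t)|^2+C\delta(v)^2.$$
\end{mylem}

\begin{proof}
In the state system the first component is a linear BSDE, with $|x_0(T)|\le\dist(v(T),\cT)$. The standard BSDE estimate gives $\|\sC\zeta\|\le C\delta(v)$, which suffices.

For the adjoint system we must bound $\|\pi_{\mathcal R}C_0^\top y_0\|^2$. Let $\mathcal V$ be the set of $c\in\R^{n_0}$ with the following property: for every $\varepsilon>0$ there is $C$ such that all trajectories under consideration satisfy
$$\|c^\top C_0^\top y_0\|^2\le\varepsilon\sup_t\E|v(t)|^2+C\delta(v)^2.$$
This set is a subspace. Let $\mathcal V'$ be the smallest $A_0$-invariant subspace containing $\Ran B_0+C_0\mathcal V$. It suffices to prove $\mathcal V'\subset\mathcal V$. Indeed, then $C_0\mathcal V'\subset\mathcal V'$, and so $\mathcal R\subset\mathcal V'\subset\mathcal V$.

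Fix $\varepsilon>0$. Choose a relatively open set $\mathcal Z\subset[0,\ell]$ of measure at most $\varepsilon$ which contains $0$ and the conjugate lengths in $[0,\ell]$. For $s$ with $T-s\notin\mathcal Z$, put
$$a_s(t)=-\big(e^{-(t-s)A_0^\top}C_0^\top y_0(s),0,0\big).$$
Then $\dot a_s=\sA a_s$, $a_s(s)=\sD v(s)$ and $a_s(T)\in\sT$. By \eqref{slice} and Lemma \ref{lem:ode}, with $J=[0,\ell]\setminus\mathcal Z$ and zero output,
$$\sup_{[s,T]}|v^s-a_s|^2\le C\Big\{\int_s^T|h^s|^2dt+|k(s)|^2+\dist(v^s(T),\sT)^2\Big\}.$$
Let $\sO'v=(\bB^\top v,\pi_{\mathcal V}C_0^\top y_0)$. The controllability Gramian of $(-A_0,[B_0,C_0\pi_{\mathcal V}])$ on any nontrivial interval has range $\mathcal V'$. Since $T-s$ is bounded away from zero,
$$|\pi_{\mathcal V'}C_0^\top y_0(s)|^2\le C\int_s^T|\sO'a_s|^2dt.$$
Combine the last two inequalities, integrate in $s$ and use \eqref{iso}. Adding the times with $T-s\in\mathcal Z$, we get
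$$\|\pi_{\mathcal V'}C_0^\top y_0\|^2\le\varepsilon|C_0|^2\sup_t\E|v(t)|^2+C_\varepsilon\big\{\delta(v)^2+\|\pi_{\mathcal V}C_0^\top y_0\|^2\big\}.$$
By the definition of $\mathcal V$, the last norm is at most $(\varepsilon/C_\varepsilon)\sup_t\E|v(t)|^2+C\delta(v)^2$. As $\varepsilon$ is arbitrary, $\mathcal V'\subset\mathcal V$.
\end{proof}

For necessity we use the fact that a short burst of $\zeta$ starts a new trajectory from $\sE$.

\begin{mylem}\label{lem:kick}
Suppose that \eqref{weak} holds for the unforced trajectories on $[0,T]$. Let $\Theta:\R^\nu\to\sE$ be linear, $0\le s<T$ and $c\in\sE$. Then the unforced trajectory on $[s,T]$ with $v(s)=c$ and $\zeta=\Theta v$ satisfies $\|v\|^2\le CK_T^2\delta(v)^2$, with the same $C$.
\end{mylem}

\begin{proof}
Let $v_\varepsilon$ be the unforced trajectory with $v_\varepsilon(0)=0$ for which $\zeta=0$ on $[0,s)$, $\zeta=\varepsilon^{-1/2}c$ on $[s,s+\varepsilon)$, and $\zeta=\Theta v_\varepsilon$ afterwards. On $[s,s+\varepsilon]$,
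$$\E\big|v_\varepsilon(t)-\varepsilon^{-1/2}(W_0(t)-W_0(s))c\big|^2\le C\varepsilon.$$
So the second moment matrix of $v_\varepsilon$ is bounded there, and its value at $s+\varepsilon$ tends to $cc^\top$. Afterwards it solves the same linear differential equation as that of $v$. All terms of \eqref{weak} are determined by second moments, so we may apply it to $v_\varepsilon$ and let $\varepsilon\to0$.
\end{proof}

\begin{mythm}\label{thm:fixed}
Under (A1)--(A3), the limiting problem is well posed on $[0,T]$ if and only if (C$_T$) holds. Moreover, if (C$_\ell$) holds, then both systems satisfy \eqref{est} with one constant $\kappa$ on all intervals of length at most $\ell$.
\end{mythm}

\begin{proof}
{\it Sufficiency.} By Proposition \ref{pro:dual} it is enough to prove the last assertion. Lemma \ref{lem:ode} applies with $J=[0,\ell]$ and $\sO'=\hat\sO$: its hypothesis is (C$_\ell$) for $r>0$, and $\sE\cap\sT=\{0\}$ for $r=0$. Apply it to \eqref{slice}, noting that $\dist(v^s(s),\sE)\le|\sD v(s)|+|k(s)|$. By \eqref{iso},
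\begin{align*}
\E|v(t)|^2&\le\E\sup|v^\circ|^2+\int_\tau^t\E\sup|v^s|^2ds\\
&\le C\Big\{\hat\delta(v)^2+\E\dist(v(\tau),\sE)^2+\int_\tau^t\E|v(s)|^2ds\Big\}.
\end{align*}
Gronwall's inequality removes the last integral. Since $\zeta(s)=v^s(s)-\sD v(s)-k(s)$, the same display at $t=T$ also bounds $\|\zeta\|^2$. Thus $[v]^2\le C\{\hat\delta(v)^2+\E\dist(v(\tau),\sE)^2\}$. Lemma \ref{lem:ext} with small $\varepsilon$ gives \eqref{est}.

{\it Necessity.} For $c\in\sH$ put $a(t)=e^{(t-T)\sA}c$. Then $\sO a=0$ and $\sD a\in\sN$. Let $v$ be the unforced trajectory on $[s,T]$ with $\zeta=0$ and $v(s)=a(s)$. By \eqref{N}, $v-a$ stays in $\sN$. Hence
\begin{equation}\label{hid}
\delta(v)=0,\qquad\E v(t)=a(t).
\end{equation}
If (C$_T$) fails, we can choose $c\ne0$ and $s\in[0,T)$ with $a(s)\in\sE$. If the problem were well posed, Proposition \ref{pro:dual}(ii) and Lemma \ref{lem:kick} with $\Theta=0$ would give $v=0$, a contradiction.
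\end{proof}

\subsection{All horizons}

The following conditions are required of both systems. They involve only the coefficients.

\vspace{1mm}
\noindent{\bf (U1)} For every $c\in\sH\setminus\{0\}$, the curve $\{e^{-r\sA}c:r\ge0\}$ is unbounded and does not meet $\sE$.

\noindent{\bf (U2)} There is a symmetric matrix $\sP$, not necessarily definite, such that
\begin{equation}\label{lmi}
2\la\sP v,\sA v+\sC\zeta\ra+\la\sP(\sD v+\zeta),\sD v+\zeta\ra+|\sO v|^2>0\quad\text{for all }0\ne(v,\zeta)\in\R^\nu\times\sE.
\end{equation}

\noindent{\bf (U3)} There is a positive definite operator $\sP'$ on $\sN$ such that $2\la\sP'v,\sA v\ra+\la\sP'\sD v,\sD v\ra<0$ for all $v\in\sN\setminus\{0\}$.
\vspace{1mm}

Condition (U3) is void if $\mathcal R=\R^{n_0}$. Condition (U2) has the following dual form.

\begin{mylem}\label{lem:alt}
Condition (U2) fails for a system if and only if there is a nonzero square-integrable random vector $(v,\zeta)$ in $\R^\nu\times\sE$ such that, with $b=\sA v+\sC\zeta$ and $\sigma=\sD v+\zeta$,
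\begin{equation}\label{stat}
\sO v=0,\qquad\E[bv^\top+vb^\top+\sigma\sigma^\top]=0.
\end{equation}
If \eqref{stat} holds and $c^\top v=0$ a.s., then $c^\top\sigma=0$ a.s. If also $\sC\zeta=0$, then $c^\top\sA v=0$ a.s.
\end{mylem}

\begin{proof}
Taking expectations in \eqref{lmi} shows that (U2) excludes \eqref{stat}. Suppose that (U2) fails. The forms \eqref{lmi} then make up an affine set which misses the open cone of positive definite forms. By separation, some nonzero positive semidefinite matrix has nonpositive trace pairing with all of them. Let $(v,\zeta)$ have this matrix as its second moment. Since $\sP$ is arbitrary, the part of the pairing that is linear in $\sP$ vanishes, and then $\E|\sO v|^2\le0$. This is \eqref{stat}.

Let $c^\top v=0$. Multiplying \eqref{stat} by $c$ on both sides gives $c^\top\sigma=0$. Multiplying on the right only then gives $\E[vb^\top c]=0$. If $b=\sA v$, it follows that $\E|c^\top\sA v|^2=0$.
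\end{proof}

\begin{mythm}\label{thm:unif}
Under (A1)--(A3), the limiting problem is uniformly well posed if and only if (U1)--(U3) hold. In this case both systems satisfy \eqref{est} on $[0,T]$ with $\kappa$ independent of $T$.
\end{mythm}

\begin{proof}
We shall use twice that a solution of $\dot a=-\sA a$ which is square integrable on $[0,\infty)$ lies in $H^1$, and so tends to zero.

{\it Sufficiency.} By Proposition \ref{pro:dual} it is enough to prove the last assertion. Condition (U1) implies (C$_\ell$) for every $\ell$, so by Theorem \ref{thm:fixed} we need only treat large $T$. Let $v$ be a trajectory on $[0,T]$. No constant below depends on $T$.

{\it Step 1: all terms except the terminal value.} The form \eqref{lmi} is at least $2\alpha(|v|^2+|\zeta|^2)$ for some $\alpha>0$. It\^o's formula for $\la\sP v,v\ra$ and Young's inequality give
$$\alpha(\|v\|^2+\|\zeta\|^2)+\la\sP v(0),v(0)\ra\le C\delta(v)^2+C\E|v(T)|^2.$$
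Setting $v=0$ in \eqref{lmi} shows that $\sP\ge2\alpha$ on $\sE$. Hence
$$\la\sP v(0),v(0)\ra\ge\alpha|v(0)|^2-C\dist(v(0),\sE)^2.$$
It\^o's formula for $|v|^2$ now bounds the supremum as well, and we obtain
\begin{equation}\label{step1}
[v]^2\le C_1\big\{\delta(v)^2+\dist(v(0),\sE)^2+\E|v(T)|^2\big\}.
\end{equation}

{\it Step 2: a deterministic terminal estimate.} We claim that for all $\gamma,\mu>0$ there are $\ell$ and $C$ such that every $a\in H^1(T-\ell,T;\R^\nu)$ satisfies
\begin{equation}\label{step2}
\begin{aligned}
&|a(T)|^2+\int e^{-\mu(T-t)}|a|^2dt\\
&\qquad\le\gamma\int|a|^2dt+C\Big\{\int\big(|\dot a-\sA a|^2+|\hat\sO a|^2\big)dt+\dist(a(T),\sT)^2\Big\},
\end{aligned}
\end{equation}
with integrals over $[T-\ell,T]$. By \eqref{voc} it suffices to prove this for $a(t)=e^{(t-T)\sA}c$ with $c\in\sT$, and with $\gamma/4$ in place of $\gamma$.

Split the integral on the left at the time where its weight equals $\gamma/8$. The left side is then at most $M|c|^2+\frac\gamma8\int|a|^2dt$, with $M$ independent of $\ell$. Consider the continuous functions
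$$\phi_j(c)=\int_0^j\Big(\frac\gamma8|e^{-t\sA}c|^2+j|\hat\sO e^{-t\sA}c|^2\Big)dt,\qquad j=1,2,\dots$$
They increase to infinity at every point of the unit sphere of $\sT$. For $c\notin\sH$ this is due to the second term, and for $c\in\sH$ to the first term and (U1). By compactness, $\phi_\ell\ge M$ on the sphere for some $\ell$. This proves \eqref{step2}.

{\it Step 3: the terminal value.} Let $T\ge\ell$, with $\ell$ to be chosen, and put $\tau=T-\ell$. In this step $v^\circ$ and $\hat\delta(v)$ refer to $[\tau,T]$. There write $v=v^\circ+v_1+v_2$, where
$$dv_1=\sA v_1dt+[\sD v_1+\pi_\sN\sD v^\circ]dW_0,\qquad v_1(\tau)=0.$$
By \eqref{N}, $v_1$ stays in $\sN$. By (U3) and It\^o's formula for $\la\sP'v_1,v_1\ra$, there are $\mu,C_2>0$, independent of $\ell$, such that
$$\E|v_1(T)|^2\le C_2\int_\tau^Te^{-\mu(T-t)}\E|v^\circ(t)|^2dt.$$
The process $v_2$ is a trajectory with $v_2(\tau)=0$, the same $\zeta$, and forcing terms
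$$h-(h+\sC\zeta)^\circ,\qquad k+\pi_{\sN^\perp}\sD v^\circ.$$
By \eqref{N} and Jensen's inequality, $\delta(v_2)\le C\hat\delta(v)$. Theorem \ref{thm:fixed} therefore gives $\E|v_2(T)|^2\le C_\ell\hat\delta(v)^2$.

Given $\gamma$, take $\ell$ from Step 2 and apply \eqref{step2} to the paths of $v^\circ$. With $C_3=3(1+C_2)$ we get
$$\E|v(T)|^2\le C_3\gamma[v]^2+C_\gamma\hat\delta(v)^2\le(C_3+1)\gamma[v]^2+C_\gamma'\delta(v)^2,$$
where the last step uses Lemma \ref{lem:ext} with $\varepsilon=\gamma/C_\gamma$. Choose $\gamma$ with $C_1(C_3+1)\gamma\le\frac12$. Then \eqref{step1} yields \eqref{est}.

{\it Necessity.} Now \eqref{weak} and Lemma \ref{lem:kick} hold for all $T$, with one constant $\kappa$ in place of $CK_T^2$.

{\it Condition (U1).} By Theorem \ref{thm:fixed} the curves do not meet $\sE$. For $c\in\sH$, \eqref{weak} and \eqref{hid} with $s=0$ give
$$\int_0^T|e^{-r\sA}c|^2dr\le\kappa|e^{-T\sA}c|^2\qquad\text{for all }T.$$
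If the curve is bounded, it is thus square integrable. Then the right side tends to zero, so $c=0$.

{\it Condition (U3).} For $c\in\sN$, the unforced trajectory with $\zeta=0$ and $v(0)=c$ stays in $\sN$ and has zero defect. By \eqref{weak}, $\la\sP'c,c\ra:=\int_0^\infty\E|v|^2dt$ is finite, and it is positive definite on $\sN$. Differentiate $\E\la\sP'v(t),v(t)\ra=\int_t^\infty\E|v|^2ds$ at $t=0$. This gives $2\la\sP'c,\sA c\ra+\la\sP'\sD c,\sD c\ra=-|c|^2$.

{\it Condition (U2).} Let a random vector $(v,\zeta)$ satisfy \eqref{stat}. By linear regression, $\zeta=\Theta v+\zeta'$, where $\Theta:\R^\nu\to\sE$ and $\E[\zeta'v^\top]=0$. Put $\Sigma=\E[vv^\top]$, $Z=\E[\zeta'\zeta'^\top]$ and
$$\mathcal GV=(\sA+\sC\Theta)V+V(\sA+\sC\Theta)^\top+(\sD+\Theta)V(\sD+\Theta)^\top.$$
The second moments of unforced trajectories with feedback $\Theta$ evolve by $e^{t\mathcal G}$. Equation \eqref{stat} reads $\mathcal G\Sigma+Z=0$, so
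\begin{equation}\label{super}
\Sigma=e^{t\mathcal G}\Sigma+\int_0^te^{(t-s)\mathcal G}Z\,ds\qquad\text{for all }t\ge0.
\end{equation}
Write $\Sigma=\sum_ja_ja_j^\top$ and $Z=\sum_jc_jc_j^\top$, with $c_j\in\sE$. Apply \eqref{weak} to the feedback trajectories started from the $a_j$ at time $0$. Apply Lemma \ref{lem:kick} to those started from the $c_j$ at time $s$, and integrate over $s\in[0,T)$. By \eqref{super} and $\sO\Sigma\sO^\top=0$, the sum of these inequalities gives
$$T\tr\Sigma\le2\kappa\tr\Sigma.$$
As $T$ is arbitrary, $\Sigma=0$, and then $Z=0$. So $(v,\zeta)=0$, and (U2) follows from Lemma \ref{lem:alt}.
\end{proof}

\begin{mycor}\label{cor}
If $Q_0>0$, $(\bA,\bB)$ is controllable and $(\bA,\bO)$ is observable, then (U1)--(U3) hold. In any dimensions, this is the case for Lebesgue-almost all coefficients satisfying (A3).
\end{mycor}

\begin{proof}
For both systems $(\sA,\sO)$ is observable. Hence $\sN\subset\sH=\{0\}$, which gives (U1) and (U3). Let $(v,\zeta)$ satisfy \eqref{stat}. In the state system, Lemma \ref{lem:alt} gives $\bO\zeta=0$. Since $Q_0>0$, the first component of $\zeta$ vanishes. Thus $\sC\zeta=0$ in both systems. Repeated use of the lemma gives $\sO\sA^jv=0$ for all $j$. So $v=0$ and then $\zeta=0$, which proves (U2).

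Almost every $Q_0\ge0$ is positive definite, and the rank conditions then do not depend on $Q_0$. They say that a rational function of the other coefficients is nonzero, so one example suffices. Take $Q,R,\Gamma$ to be identity matrices, $G=0$, $L=0$, $A=\mathrm{diag}(1,\dots,n)$, $A_0=\mathrm{diag}(n+1,\dots,n+n_0)$, and all entries of $B,B_0$ equal to $1$. Then $\bA$ has simple real eigenvalues.

An eigenvector of $\bA^\top$ with eigenvalue $\mu$ is either a multiple of $(e_j,0,0)$, or has $y_0=(\mu-A_0)^{-1}(F^\top y+\Gamma_1^\top\psi)$ with $(y,\psi)\ne0$ independent of $F,\Gamma_1$. For generic $F,\Gamma_1$ all of them satisfy $B_0^\top y_0\ne0$. Every eigenvector of $\bA$ has $(x_0,x)\ne0$, because $Se_j\ne0$. So for generic $\Gamma_0$ none lies in $\ker\bO$. The Hautus test completes the proof.
\end{proof}

\section{Decentralized strategies and $(\epsilon_1,\epsilon_2)$-Stackelberg equilibria}

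The {\it mean field rule} consists of all pairs $(u_0,u^N)$ given by \eqref{mean} and \eqref{resp} with $\theta=0$. Under (C$_T$), let $(\hat w,\hat\lambda)$ be the unique solution of \eqref{mean}, \eqref{ham} with $\theta=0$. The corresponding pair is
\begin{equation}\label{dec}
\hat u_0=-R_0^{-1}\big[B_0^\top\hat y_0+\tilde G^\top\hat y\big],\qquad
\hat u_i=-R^{-1}\big[B^\top\big(P_0(\hat x_i-\hat x)+\hat p\big)+L\hat u_0\big],
\end{equation}
where $\hat x_i$ is the resulting state of follower $i$. These strategies do not depend on $N$. To control the followers' own fluctuations on long horizons we use the usual assumption.

\vspace{1mm}
\noindent{\bf (A4)} $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

\begin{mythm}\label{thm:main}
Assume (A1)--(A3) and (C$_T$), and put $\Lambda=1+T+|d|^2$. There are $N_0$ and $C$, independent of $d$, such that the following hold for all $N\ge N_0$.

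(i) The pair \eqref{dec} is an $(\epsilon_1,\epsilon_2)$-Stackelberg equilibrium for the mean field rule, with
$$\epsilon_1=C\Lambda/N^2,\qquad\epsilon_2=0.$$
In any pair of this rule, coming from a solution $w$ of \eqref{mean}, the profile is an $\epsilon$-Nash response with $\epsilon=C(\Lambda+\|w\|^2)/N^2$.

(ii) There is exactly one symmetric exact equilibrium $(\check u_0,\check u^N)$. The leader's control is $\check u_0$ in every exact equilibrium, and
$$\|\check u_0-\hat u_0\|^2+\|\check u_i-\hat u_i\|^2\le C\Lambda/N^2,\qquad1\le i\le N.$$

If (U1)--(U3) and (A4) hold, then (i) and (ii) hold for every $T>0$, with $N_0$ and $C$ independent of $T$.
\end{mythm}

\begin{proof}
We treat both cases together. Under (U1)--(U3) and (A4), every constant below is independent of $T$. Let $\theta=1/N$. By Theorems \ref{thm:fixed} and \ref{thm:unif}, Proposition \ref{pro:dual}(i) applies for $N\ge N_0$.

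{\it The followers.} For $\Delta u\in\mathscr U_i$, let $d\Delta x=[A\Delta x+B\Delta u]dt$ with $\Delta x(0)=0$, and put
$$\mathcal Q_\theta(\Delta u)=\|(I-\theta\Gamma)\Delta x\|_Q^2+\|\Delta u\|_R^2+\E|\Delta x(T)|_H^2.$$
We first show that, after increasing $N_0$,
\begin{equation}\label{coer}
\|\Delta x\|^2\le C\mathcal Q_\theta(\Delta u),\qquad\|\tilde x_i^0\|^2\le C(1+T).
\end{equation}
For fixed $T$ this is clear. Under (A4), choose a matrix $M$ such that $A-MQ^{1/2}$ is Hurwitz, and write $A=(A-MQ^{1/2})+MQ^{1/2}$. Young's convolution inequality gives
$$\|\Delta x\|^2\le C(\|\Delta x\|_Q^2+\|\Delta u\|^2)\le C\mathcal Q_\theta(\Delta u)+C\theta^2\|\Delta x\|^2.$$
This proves the first bound for small $\theta$. In the same way $\|\tilde x_i^0\|^2\le C(I_0(\tilde u_i^0)+1+T)$. Comparison with a stabilizing feedback gives $I_0(\tilde u_i^0)\le C(1+T)$, and \eqref{coer} follows.

Take any pair of the mean field rule, and let follower $i$ replace $u_i$ by $u_i+\Delta u$. We have $\bar x_j=x$ and $\tilde x_j=\tilde x_j^0$ for all $j$ before the deviation. Expand \eqref{costsplit}. The linear terms that do not contain $\theta$ vanish, by \eqref{mean} with $\theta=0$ and by the optimality of $\tilde u_i^0$ for $I_0$. The change in $J_i^N$ is therefore exactly
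\begin{equation}\label{gain}
\tfrac12\mathcal Q_\theta(\Delta u)+\la\rho,\Delta x\ra,\qquad
\rho=-\theta\Gamma^\top Q\big((I-\Gamma)x-\Gamma_1x_0-\eta\big)+\big(Q_\theta(I-\theta\Gamma)-Q\big)\tilde x_i^0.
\end{equation}
By \eqref{coer} this is at least $-C\|\rho\|^2$, and $\|\rho\|^2\le C\theta^2(\Lambda+\|w\|^2)$. For \eqref{dec} we have $\|\hat w\|\le C|d|$ by \eqref{pert}. This proves both Nash bounds in (i).

{\it The leader.} On the mean field rule, \eqref{costsplit} gives
$$J_0^N=\bar J_0(w,u_0)+\frac1{2N}\|\Gamma_0\tilde x_1^0\|_{Q_0}^2.$$
The last term is the same for all pairs, and $(\hat w,\hat u_0)$ solves {\bf (P2)$_0$}. Hence $\epsilon_2=0$.

{\it The exact equilibrium.} Existence and uniqueness in (ii) follow from Proposition \ref{pro:fol} and the unique solvability of {\bf (P2)$_\theta$}. By \eqref{pert} and \eqref{resp}, it remains to estimate $\Delta u=\tilde u_i^\theta-\tilde u_i^0$. This deviation from \eqref{dec} does not increase $J_i^N$, since $\tilde u_i^\theta$ minimizes $I_\theta$. So \eqref{gain} and \eqref{coer} give $\mathcal Q_\theta(\Delta u)\le C\|\rho\|^2\le C\theta^2\Lambda$. As $R>0$, (ii) follows.
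\end{proof}

\begin{myrem}\label{rem}
Suppose that \eqref{Pi} is solvable on $[0,T]$, as it is in the scalar case with $\Gamma\le1$. Then (C$_T$) holds, and the substitution $p=\Pi x+\phi$ decouples \eqref{mean} at $\theta=0$ (see \cite[Chapter 2]{MY}). So the mean field rule assigns exactly one profile to every $u_0\in\mathscr U_0$, namely
$$u_i=-R^{-1}\big[B^\top\big(P_0x_i+(\Pi-P_0)x+\phi\big)+Lu_0\big].$$
This is the followers' rule in \cite{CS}. Thus Theorem \ref{thm:main} covers every case in which that rule is defined.

For general coefficients, the mean field rule assigns at most one profile to each $u_0$, unless $T$ itself is a conjugate length. Indeed, the difference $v$ of two solutions of \eqref{mean} has $x_0=z_0=0$. By \eqref{slice}, $v^\circ$ and $v^s$ solve $\dot a=\bA a$ and run from $\cE$ to $\cT$. Hence $v^\circ=0$ and $v^s=0$ for almost every $s$.
\end{myrem}

Neither exponent in the bound $C(1+T)/N^2$ can be improved by strategies that do not depend on $N$.

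\begin{mypro}\label{pro:lower}
Let $n=m=1$ and $BQ\Gamma D\ne0$. There is $c>0$ with the following property for all $T\ge3$ and $N\ge2|\Gamma|$. If the same control $u_1$ belongs to an $\epsilon$-Nash response of $N$ followers and to one of $2N$ followers, then $\epsilon\ge cT/N^2$.
\end{mypro}

\begin{proof}
Let $\theta=1/N$. By \eqref{costsplit},
$$\mathcal Q_\theta(\tilde u_1-\tilde u_1^\theta)\le2\epsilon,\qquad\mathcal Q_{\theta/2}(\tilde u_1-\tilde u_1^{\theta/2})\le2\epsilon.$$
The weights $(1-\theta\Gamma)^2Q$ and $(1-\theta\Gamma/2)^2Q$ lie in $[Q/4,9Q/4]$, so $\mathcal Q_\theta\le9\mathcal Q_{\theta/2}$. The triangle inequality and completion of squares give
$$32\epsilon\ge\mathcal Q_\theta(\tilde u_1^{\theta/2}-\tilde u_1^\theta)=S\int_0^T(P_\theta-P_{\theta/2})^2\,\E|\tilde x_1^{\theta/2}|^2dt.$$
Since $S>0$, both solutions of \eqref{P} are bounded independently of $T$ and $N$. As $D\ne0$, it follows that $\E|\tilde x_1^{\theta/2}(t)|^2\ge c$ for $t\ge1$. The difference $P_\theta-P_{\theta/2}$ solves a scalar linear equation with bounded coefficient, zero terminal value and a constant source of modulus at least $\frac58Q|\Gamma|\theta$. Hence $|P_\theta-P_{\theta/2}|\ge c\theta$ on $[0,T-1]$. Integration over $[1,T-1]$ finishes the proof.
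\end{proof}

\section{Examples}

\begin{myexa}\label{ex1}
Let all dimensions be one, as in \cite{CS}. Then (C$_T$) holds if and only if either \eqref{Pi} is solvable on $[0,T]$, or
\begin{equation}\label{scalar}
Q_0\Gamma_0\ne0\qquad\text{and}\qquad(\tilde G,\ B_0F,\ B_0Q\Gamma_1)\ne0.
\end{equation}
In words, past the blow-up the leader's cost must involve the followers, and the leader must have some influence on them.

To prove this, suppose that $[0,T]$ contains a conjugate length. Then $S\ne0$, since otherwise \eqref{Pi} is linear. For the state system, $\sH=\{0\}$ if $Q_0\Gamma_0\ne0$, and $\sH=\cT$ otherwise. For the adjoint system, $\dot a=\sA a$ reads
$$\dot y_0=-A_0y_0-Fy-Q\Gamma_1\psi,\qquad\dot y=-Ay+Q(1-\Gamma)\psi,\qquad\dot\psi=Sy+A\psi.$$
The space $\sE$ is spanned by $(0,1,0)$, and the solution starting there reaches $\sT$ at the conjugate length. So (C$_T$) holds for this system exactly when the extended output of that solution is not identically zero.

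The output $B_0y_0+\tilde Gy$ has initial value $\tilde G$. If $\tilde G=0$, its initial derivative is $-B_0F$. If this also vanishes, its initial second derivative is $-B_0Q\Gamma_1S$. If all three vanish, then either $B_0=0$ and $\hat\sO=0$, or $y_0\equiv0$. In both cases the extended output is zero. This proves the claim.
\end{myexa}

\begin{myexa}\label{ex2}
Here the term $C_0z_0$ in the leader's BSDE decides uniformity. In the scalar model take
$$A_0=A=F=L=H_0=H=0,\quad B_0=B=G=Q_0=Q=R_0=R=1,\quad\Gamma=\Gamma_0=2,\quad\Gamma_1=-1.$$
Let $f(t)=2\sin t$ and let the other data vanish. Then $\Pi(t)=-\tan(T-t)$, so \eqref{Pi} has no solution on $[0,T]$ for $T\ge\pi/2$. Still, (C$_T$) holds for all $T$ by \eqref{scalar}, and (A4) holds. We show that the least Nash error $\epsilon_1$ of \eqref{dec} satisfies, for all large $T$ and $N$,
$$\epsilon_1\le C\,\frac{T}{N^2}\quad\text{if }C_0\ne0,\qquad\qquad\epsilon_1\ge c\,\frac{T^3}{N^2}\quad\text{if }C_0=0.$$

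Let $C_0\ne0$. The rows $\bO=(1,-2,0)$, $\bO\bA=(0,0,2)$ and $\bO\bA^2=(-2,2,0)$ are independent. So the state system satisfies (U1)--(U3), as in Corollary \ref{cor}. For the adjoint system,
$$\sN=\{0\},\qquad\sA v=(\psi,-\psi,y),\qquad\sO v=y_0+y.$$
The pair $(\sA,\sO)$ is not observable. However, the extended output contains $C_0y_0$, so $\sH=\{0\}$. Let $(v,\zeta)$ satisfy \eqref{stat}, with $\sigma=(-C_0y_0,\zeta_2,0)$. Adding the last two diagonal entries gives $\zeta_2=0$. By Lemma \ref{lem:alt}, $\sO\sigma=0$, so $y_0=y=0$, and the same lemma then gives $\psi=0$. Thus (U2) holds, and Theorem \ref{thm:main} gives the upper bound.

Let $C_0=0$. Then $(0,0,1)\in\sH$ for the adjoint system, and its orbit $(\sin t,-\sin t,\cos t)$ is bounded. So (U1) fails. By \eqref{mean}, the function $a=\E(\hat x-\hat x_0)$ satisfies $\ddot a+a=2\cos t$, and in \eqref{gain} we have $\E\rho=2\theta a$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$, and put $\varphi(t)=\chi(t/T)\cos t$. Consider the deterministic deviation $\Delta u=\frac d{dt}\Delta x$, where
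$$\Delta x=-\alpha(\ddot\varphi+\varphi)=\alpha\big[2T^{-1}\chi'(t/T)\sin t-T^{-2}\chi''(t/T)\cos t\big],\qquad\alpha>0.$$
For large $T$ we have $\mathcal Q_\theta(\Delta u)\le C\alpha^2/T$, and integration by parts gives
$$\la\rho,\Delta x\ra=-4\theta\alpha\int_0^T\chi(t/T)\cos^2t\,dt\le-c\,\theta\alpha T.$$
Taking $\alpha$ to be a small multiple of $\theta T^2$ in \eqref{gain} proves the lower bound.
\end{myexa}

\section{Conclusions}

For the backward-forward LQ Stackelberg MFG with constant coefficients and (A1)--(A3), we have characterized well-posedness of the limiting problem on one horizon and uniformly over all horizons. Under the uniform criterion and (A4), with bounded data and $T\ge1$, the mean field strategies have Nash error $O(N^{-2})$ per unit time. The leader's control is exactly optimal for the mean field rule.

The criteria are necessary for well-posedness over the data class of Section 2. For the Nash error bound we have proved only sufficiency, and Example \ref{ex2} shows that (U1)--(U3) cannot simply be dropped. Random coefficients and controlled diffusion in the followers' equations are not covered, since our reduction to ordinary differential equations uses the present structure.

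\end{document}
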